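# D1 Equilibria of Costly Persuasion: Two Outcomes versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with a noisy private signal about a binary state runs a public experiment, at a log-likelihood ratio cost, to win a receiver's approval. She has finitely many types, none optimistic enough to be approved without evidence. We study pure-strategy equilibria satisfying the D1 criterion. When experiments have two outcomes, as in Jiang (2024), we prove that an equilibrium always exists, and we determine all equilibria when single-crossing fails. Their payoffs form a one-parameter family that all sender types rank alike. When a third outcome is allowed, no informative pooling survives. There is then at most one equilibrium outcome up to Blackwell equivalence, and we give a necessary and sufficient condition for existence. In that outcome, experiments are weakly less informative than under a public signal if single-crossing fails, and weakly more informative if it holds.

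JEL Codes: C72, D82, D83

## 1. Introduction

Evidence is often produced by someone who has a stake in the decision and already knows part of the answer. A manufacturer that commissions a safety test has read its engineers' reports. A founder who stages a product trial has watched the first users. The regulator or investor therefore draws inferences from the design of the test as well as from its result.

Does the design reveal what its sponsor knows? Jiang (2024) studies this question with a binary state, a binary action, and finitely many sender types, none of whom could win approval on her private signal alone. Experiments have two outcomes and a log-likelihood ratio cost, with weights $C_g$ and $C_b$ on good and bad news. If $C_g$ is at most a threshold $\hat K(C_b)$, single-crossing holds and the D1 criterion selects a unique outcome. Above the threshold, Jiang characterizes the equilibria in which all types choose the same experiment and gives necessary conditions for partial pooling. Equilibria of the first kind need not exist. It is left open whether some D1 equilibrium always exists, and what the other equilibria are.

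Our first main result, Proposition 5 together with Theorem 6, answers both questions. As in Jiang's paper, strategies are pure throughout. A D1 equilibrium always exists. When single-crossing fails, every equilibrium payoff vector comes from one recursion with a scalar parameter, and a single inequality determines which parameter values occur. Raising the parameter weakly benefits every type and, apart from ties, weakly enlarges the pool at both ends. With $N$ types, the admissible values form at most $N-1$ intervals, and this bound is attained.

Our second main result, Theorem 8, removes the restriction to two outcomes. Jiang (2024, footnote 6) regards that restriction as without loss, but under D1 it matters. A rare third outcome can add substantially to the cost in the bad state while adding almost nothing in the good state. It works like a warranty, and it destroys every informative pool. At most one equilibrium outcome remains, and we determine exactly when it exists. Whether or not it exists, equilibrium payoffs on increasingly rich menus converge to one explicit limit.

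The threshold $\hat K$ then has a different role: it determines the direction in which signaling distorts the experiment. Compared with a public signal, every type provides weakly less information in every equilibrium if $C_g>\hat K(C_b)$, and weakly more if $C_g<\hat K(C_b)$.

*1.1. Related literature.* The model combines Bayesian persuasion (Kamenica and Gentzkow, 2011; Gentzkow and Kamenica, 2014) with the cost function of Pomatto, Strack and Tamuz (2023). Hedlund (2017) and Kosenko (2023) study D1 equilibria with a partially informed sender and free experiments.

The closest work is Jiang (2024). The threshold $\hat K$, the locus on which pools must lie, the arguments by nearby and large deviations, and the observation that a pool is an interval are all due to that paper. Section 3 reproves and sharpens its geometric results in the form that we need. Chen, Ishida and Suen (2022a,b) prove existence and characterize D1 equilibria under double-crossing preferences, an assumption that fails here.

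Our least equilibrium follows the construction of Riley (1979) and Maskin and Tirole (1992), and our use of D1 follows Cho and Sobel (1990). The fact that rare outcomes allow Kullback–Leibler divergences to be adjusted separately is known; see Pomatto, Strack and Tamuz (2023) and Li and Liu (2026). Warranties as signals go back at least to Grossman (1981). We derive the consequences of that fact for equilibrium selection.

Section 2 describes the game, and Section 3 studies preferences over binary experiments. Section 4 contains the main results. Section 5 considers other costs and other receivers. The Appendix contains the proofs.

## 2. The Model

The state is $G$ or $B$. The sender (she) has type $k\in\{1,\dots,N\}$, $N\ge2$, with probability $\rho_k>0$. Type $k$ assigns probability $\mu_k$ to $G$. The receiver (he) approves if and only if his posterior on $G$ is at least $\bar\beta$, where
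$$0<\mu_1<\dots<\mu_N<\bar\beta<1 .$$
Write $\bar\mu(i,j)$ for the $\rho$-weighted average of $\mu_i,\dots,\mu_j$.

*2.1. Experiments and payoffs.* An experiment $\pi$ is a pair of distributions $(P_G,P_B)$ on a finite set of outcomes. Given the state, its outcome is independent of the type. All uninformative experiments are identified with one experiment $\pi^0$. The sender publicly chooses from a *menu* containing $\pi^0$. In the *binary game*, the menu consists of all experiments with at most two outcomes.

On seeing $\pi$, the receiver forms an interim belief $\beta\in[\mu_1,\mu_N]$. He approves after outcome $o$ if and only if its *likelihood ratio* $P_B(o)/P_G(o)$ is at most
$$Q(\beta):=\frac{\beta}{1-\beta}\cdot\frac{1-\bar\beta}{\bar\beta}.$$
Put $Q_k=Q(\mu_k)<1$. The sender earns 1 from approval. She pays $C_gD(P_G\|P_B)$ in state $G$ and $C_bD(P_B\|P_G)$ in state $B$, where $C_g,C_b>0$ and $D$ is the Kullback–Leibler divergence. Type $k$'s expected payoff is denoted by $U_k(\pi,\beta)$. It is nondecreasing and right-continuous in $\beta$.

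We use two consequences of the log-sum inequality (Cover and Thomas, 2006, Section 2.7). First, $D$ is jointly convex. Second, merging outcomes weakly lowers both divergences. When they are finite, both decreases are strict unless the outcomes merged together have the same likelihood ratio.

*2.2. Equilibrium.* An equilibrium consists of an experiment $\pi_k$ for each type and an interim belief for each available experiment. Beliefs obey Bayes' rule on the path, and each $\pi_k$ is optimal. The profile $(\pi_k)$ is the *outcome*, and $v_k\ge0$ denotes type $k$'s payoff. An experiment is *shared* if at least two types choose it.

*2.3. The D1 criterion.* For an off-path experiment $\pi$, let
$$D_k=\{\beta:U_k(\pi,\beta)>v_k\},\qquad D_k^0=\{\beta:U_k(\pi,\beta)\ge v_k\}.$$
Type $j$ is eliminated if $D^0_j\subsetneq D_k$ for some $k$. In a *D1 equilibrium*, the interim belief lies in the convex hull of the priors of the types that are not eliminated (Banks and Sobel, 1987; Cho and Kreps, 1987). We work with the following test.

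**Lemma 1.** *Fix a menu.*

*(a) In a D1 equilibrium, there are no available $\pi$ and type $k$ with $U_k(\pi,\mu_k)>v_k$ and $U_j(\pi,\mu_k)<v_j$ for all $j<k$.*

*(b) Consider a profile with Bayesian beliefs and payoffs $v$, in which no type gains by imitating another. It is a D1 outcome if there are no available $\pi$, type $k$ and belief $\beta\le\mu_k$ with $U_k(\pi,\beta)>v_k$ and $U_j(\pi,\beta)\le v_j$ for all $j<k$.*

## 3. Preferences over Binary Experiments

An informative binary experiment with finite cost is a point of $\Pi^\circ=\{(p,q):0<q<p<1\}$, where $p$ and $q$ are the probabilities of the favorable outcome in $G$ and $B$. We represent $\pi^0$ by $(0,0)$. Define
$$r=\frac qp,\qquad t=\frac{q(1-p)}{p(1-q)} .$$
These are smooth coordinates on $\Pi^\circ$, with range $0<t<r<1$. The experiment is *persuasive at* $\beta$ if $r\le Q(\beta)$. In that case the sender's payoffs in the two states are
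$$x=p-C_gD(p\|q),\qquad y=q-C_bD(q\|p), \tag{1}$$
where $D(p\|q)$ is the divergence between Bernoulli distributions. Both payoffs strictly increase in $q$.

Let $f_\mu=\mu x+(1-\mu)y$ and $f_k=f_{\mu_k}$. Payoff differences are affine in $\mu$. In particular, if a type is indifferent between two experiments, the one with the larger $x$ is strictly better for higher types and strictly worse for lower types. For adjacent types,
$$f_k=\alpha_kf_{k-1}+(1-\alpha_k)x,\qquad \alpha_k:=\frac{1-\mu_k}{1-\mu_{k-1}}\in(0,1). \tag{2}$$

*3.1. The pooling locus.* Along a *ray*, on which $r$ is fixed, raising $p$ makes the experiment Blackwell more informative and lowers $t$ from $r$ to 0. Differentiation along the ray gives
$$\frac{dx}{dp}=m(t),\qquad \frac{dy}{dp}=r\,n(t), \tag{3}$$
where
$$m(t)=1-C_g(t-1-\ln t),\qquad n(t)=1-C_b(1/t-1+\ln t).$$
Both functions increase strictly from $-\infty$ to 1 on $(0,1]$. Let $t_G$ and $t_B$ be their respective zeros. Jiang's threshold can be written as $\hat K(C_b)=1/(t_B-1-\ln t_B)$, so $C_g-\hat K(C_b)$ has the sign of $t_G-t_B$.

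The Jacobian determinant of $(x,y)$ with respect to $(p,q)$ is $-\Delta(t)$, where
$$\Delta(t)=-(1+C_g\ln t)(1-C_b\ln t)-C_gC_b\frac{(1-t)^2}{t}. \tag{4}$$

**Lemma 2** (Jiang, 2024). *If $C_g\le\hat K(C_b)$, then $\Delta$ is negative apart from at most one zero. If $C_g>\hat K(C_b)$, it has exactly two zeros $\check t,\hat t$, with $\check t<t_B<t_G<\hat t$. It is positive between them and negative outside. Along $t=\hat t$, both $x$ and $y$ increase strictly from 0 to 1 as $r$ goes from $\hat t$ to 1.*

When $C_g>\hat K(C_b)$, let $\pi^*(s)$ be the experiment with $(r,t)=(s,\hat t)$, for $s\in(\hat t,1)$. These experiments form the *pooling locus*. We also set $\pi^*(\hat t)=\pi^0$. When $C_g\le\hat K(C_b)$, the pooling locus is empty.

*3.2. Nearby deviations.* Let $\Pi_k=\{\pi\in\Pi^\circ:r\le Q_k\}\cup\{\pi^0\}$. For $v\ge0$, define
$$\Phi_k(v)=\max\{f_k(\pi):\pi\in\Pi_k,\ f_{k-1}(\pi)\le v\}. \tag{5}$$
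Here and below, constraints and terms that refer to type $k-1$ are omitted when $k=1$. The function $\Phi_k$ is nonnegative and nondecreasing.

**Lemma 3.** *Problem (5) has a solution. Every informative solution has $r=Q_k$ or lies on the pooling locus.*

*3.3. Large deviations.* Each experiment on the pooling locus has a distant *twin* that gives every type the same payoff. The twin's likelihood ratio determines which types can leave a pool. The next lemma sharpens Lemma 4 of Jiang (2024).

**Lemma 4.** *Let $C_g>\hat K(C_b)$ and $s\in(\hat t,1)$.*

*(a) Exactly one other binary experiment $\pi'(s)$ has the same $(x,y)$ as $\pi^*(s)$. The function $T(s):=r(\pi'(s))$ is continuous and strictly increasing, and $s<T(s)<1$.*

*(b) Let $i<k$. Suppose that a binary experiment $\pi\ne\pi^*(s)$ satisfies $f_i(\pi)\le f_i(\pi^*(s))$ and $f_k(\pi)\ge f_k(\pi^*(s))$. Then $t(\pi)<\check t$, and either $\pi=\pi'(s)$ or $r(\pi)>T(s)$. Conversely, there are experiments arbitrarily close to $\pi'(s)$ that satisfy the first inequality and satisfy the second strictly.*

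Taking $i=k-1$ gives
$$\Phi_k\big(f_{k-1}(\pi^*(s))\big)\ \begin{cases}<f_k(\pi^*(s))&\text{if }Q_k<s,\\ =f_k(\pi^*(s))&\text{if }s\le Q_k\le T(s),\\ >f_k(\pi^*(s))&\text{if }Q_k>T(s).\end{cases} \tag{6}$$
In the middle case, the only solutions are $\pi^*(s)$ and, if $Q_k=T(s)$, its twin.

## 4. Equilibria

*4.1. The least equilibrium.* Define $\underline v_k=\Phi_k(\underline v_{k-1})$ recursively. A *Riley profile* assigns to each type $k$ a solution of (5) at $v=\underline v_{k-1}$.

**Proposition 5.** *In the binary game, for all $C_g,C_b>0$, every Riley profile is a D1 outcome. Every D1 equilibrium gives each type $k$ at least $\underline v_k$, with equality if $C_g\le\hat K(C_b)$.*

The last clause recovers the uniqueness of payoffs in Jiang's Proposition 7. A Riley profile need not separate the types. This does not obstruct existence, because an experiment that is persuasive at each chooser's prior is persuasive at their average prior.

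*4.2. All equilibria when single-crossing fails.* Let $C_g>\hat K(C_b)$. Define $a_k\in[\hat t,1)$ by $f_k(\pi^*(a_k))=\underline v_k$, and let $s_0=\min_ka_k$. For $s\in[\hat t,1)$, define recursively
$$v_k(s)=\max\big\{f_k(\pi^*(s)),\ \Phi_k(v_{k-1}(s))\big\}. \tag{7}$$
For $s>s_0$, put
$$l(s)=\min\{k:a_k<s\},\qquad h(s)=\max\{k:Q_k\le T(s)\}.$$
The proof shows that $h(s)$ is well defined and at least $l(s)$. Finally, let
$$S=\big\{s\in(s_0,1):\ s\le Q\big(\bar\mu(l(s),h(s))\big)\big\}. \tag{8}$$

**Theorem 6.** *Let $C_g>\hat K(C_b)$. The D1 payoff vectors of the binary game are exactly $\underline v$ and the vectors $v(s)$ with $s\in S$.*

*(i) For $s\in S$, every profile of the following form is a D1 outcome with payoffs $v(s)$.*

- *Types below $l(s)$ choose as in a Riley profile.*
- *Types $l(s),\dots,h(s)$ choose $\pi^*(s)$.*
- *Each type $k>h(s)$ chooses the unique experiment with $r=Q_k$, $t<\check t$ and $f_{k-1}=v_{k-1}(s)$.*

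*All other D1 outcomes with these payoffs arise from two ties. Type $l(s)-1$ may join the pool if $a_{l(s)-1}=s$, and type $h(s)$ may choose $\pi'(s)$ if $Q_{h(s)}=T(s)$.*

*(ii) The Riley profiles are D1 outcomes with payoffs $\underline v$. All others arise from one tie: if $s_0>\hat t$, the highest type with $Q_k<s_0$ may switch to $\pi^*(s_0)$.*

*A profile obtained through the ties in (i) or (ii) is a D1 outcome if and only if its experiment on the pooling locus is persuasive at the average prior of the types choosing it.*

*(iii) The function $l$ is nonincreasing, while $h$ and every $v_k(\cdot)$ are nondecreasing. The set $S$ is a union of at most $N-1$ intervals and has a largest element if it is nonempty. Hence the D1 payoff vectors are totally ordered coordinatewise, with a least and a greatest element.*

The bottom of a pool is set by a comparison with the Riley payoffs, and the top is set by access to the twin. Neither depends on the type distribution $\rho$, which enters only through the inequality in (8). Jiang's Proposition 5 is the case in which the pool contains all types.

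**Corollary 7.** *Consider the binary game with $C_g>\hat K(C_b)$.*

*(i) D1 payoffs are unique for every type distribution $\rho$ if and only if $Q_N\le s_0$.*

*(ii) If all $\underline v_k$ are positive, a separating D1 equilibrium exists if and only if at most one type satisfies $s_0\le Q_k<T(s_0)$.*

*(iii) For every $N$, there are priors and a type distribution for which $S$ has exactly $N-1$ connected components.*

*4.3. Three or more outcomes.* Now let $C_g,C_b>0$ be arbitrary. Suppose that the sender adds an outcome with probability $\varepsilon$ in state $B$ and probability $\varepsilon\exp(-z/(C_b\varepsilon))$ in state $G$. As $\varepsilon\to0$, her payoff pair approaches $(x,y-z)$. Thus she can almost freely lower her payoff in the bad state alone.

If she could do so exactly, then by (2) the most that type $k$ could keep while holding type $k-1$ to $v$ would be
$$W_k(x,y;v)=\min\{\mu_kx+(1-\mu_k)y,\ \alpha_kv+(1-\alpha_k)x\}. \tag{9}$$
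Let $e_k(p)=(p,Q_kp)$ for $p\in[0,1)$, with payoffs $X_k(p)$ and $Y_k(p)$ given by (1). Define
$$\Psi_k(v)=\max_pW_k(X_k(p),Y_k(p);v),\qquad w_k=\Psi_k(w_{k-1}). \tag{10}$$
By (3), $X_k$ and $Y_k$ are strictly concave and eventually decreasing. The problem defining $w_k$ therefore has a unique maximizer $p_k$, and $w_k\ge0$. Let $p_k^G$ maximize $X_k$. It is zero if $Q_k\le t_G$, and otherwise it is the point of the ray with $t=t_G$.

Call an experiment a *test* if exactly one outcome has likelihood ratio below 1. A sequence of menus $(\mathcal M_n)$ is *rich* if every three-outcome test with strictly positive probabilities is a limit of three-outcome experiments $\pi^n\in\mathcal M_n$.

**Theorem 8.** *Let $C_g,C_b>0$.*

*(i) Suppose that the menu consists of all finite experiments, or of all experiments with at most $J$ outcomes for some $J\ge3$. A D1 equilibrium exists if and only if*
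$$f_{k-1}(e_k(p_k^G))\le w_{k-1}\qquad\text{for all }k\ge2. \tag{11}$$
*In every D1 equilibrium, type $k$'s experiment is Blackwell equivalent to $e_k(p_k)$, and payoffs are $w=\underline v$. In particular, no informative experiment is shared.*

*(ii) Whether or not (11) holds, along any sequence of D1 equilibria on a rich sequence of menus, type $k$'s payoff converges to $w_k$. Her probabilities of approval in the two states converge to $(p_k,Q_kp_k)$.*

Part (ii) applies to the finite menus consisting of $\pi^0$ and the three-outcome tests whose probabilities are multiples of $1/n$. These menus have D1 equilibria by Proposition 10 below.

Condition (11) says that no type needs the extra outcome. It holds if $Q_N\le t_G$, since then every $p_k^G$ is zero. It fails, for any costs and any fixed lower types, when $\mu_N$ is close to $\bar\beta$. Indeed, (A.1) shows that both payoffs of $e_N(p_N^G)$ then approach 1, whereas $w_{N-1}<1$ is fixed. A third outcome can therefore also overturn the equilibrium that D1 selects under single-crossing.

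*4.4. Implications of private information.* If the sender's type were public, type $k$ would choose $e_k(p_k^{si})$, where $p_k^{si}$ maximizes $f_k(e_k(p))$.

**Proposition 9.** *For every $k$, $p_k\le p_k^{si}$ if $C_g\ge\hat K(C_b)$, and $p_k\ge p_k^{si}$ if $C_g\le\hat K(C_b)$. If $C_g\ne\hat K(C_b)$, the inequality is strict exactly when $k\ge2$ and $f_{k-1}(e_k(p_k^{si}))>w_{k-1}$.*

A type deters imitation by moving toward the experiment that she would choose if she were certain of the good state. That experiment is the less informative one when good news is expensive. Jiang's Proposition 9 finds a loss of information in one of the pooling equilibria, relative to an uninformed sender. Here the benchmark is a public signal, and the comparison holds type by type in every equilibrium and every limit described by Theorem 8.

## 5. Discussions

*5.1. Other costs and menus.* Existence in the binary game does not depend on the form of the cost.

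**Proposition 10.** *Let the menu consist of $\pi^0$ and tests, and let type $k$ have an arbitrary expected cost $c_k(\pi)\ge0$, with $c_k(\pi^0)=0$. A D1 equilibrium exists if the menu is finite. It also exists in the binary game if each $c_k$ is finite and continuous on $\{0\le q\le p\le1\}$.*

This covers the Shannon entropy cost considered in Section 5.5 of Jiang (2024).

*5.2. More actions and more precise private information.* Suppose that the sender's reward is a nondecreasing, right-continuous function $u:[0,1]\to\mathbb R$ of the receiver's posterior. Allow any priors $0<\mu_1<\dots<\mu_N<1$, and retain the log-likelihood ratio cost.

**Proposition 11.** *If all finite experiments are available, no informative experiment is shared in a D1 equilibrium. If $u$ is also constant on $[\mu_1,\mu_N]$, or strictly increasing there, there is at most one D1 payoff vector.*

## 6. Conclusions

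With binary experiments, the failure of single-crossing never prevents a D1 equilibrium from existing, and all equilibrium payoffs are indexed by one number. Informative pooling relies on the sender having only two outcomes at her disposal. With three, the relative cost of good news determines whether she signals with more information or with less. The analysis is confined to pure strategies and two states, and the full characterizations require $\mu_N<\bar\beta$.

## Appendix A. Auxiliary Results and Proofs

### A.1. Proof of Lemma 1

We use only that $U_k(\pi,\cdot)$ is nondecreasing and right-continuous, so the lemma also applies in Section 5.

(a) Suppose that such $\pi$ and $k$ exist. The belief after $\pi$ must be below $\mu_k$, or type $k$ would gain. If $\pi$ is on the path, some $j<k$ therefore chooses it, and $v_j\le U_j(\pi,\mu_k)<v_j$. If $\pi$ is off the path, then for every $j<k$,
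$$D_j^0\subseteq(\mu_k,\mu_N]\subsetneq[\mu_k,\mu_N]\subseteq D_k .$$
D1 then requires a belief of at least $\mu_k$. Both cases are contradictory.

(b) Fix an off-path $\pi$. If all $D_k$ are empty, assign belief $\mu_1$. Otherwise, let $d$ be the minimum of $\bigcup_kD_k$, which is attained because $U_k(\pi,\cdot)$ is a right-continuous step function wherever we apply (b). Let $k$ be the lowest type with $d\in D_k$. The hypothesis gives $d>\mu_k$. Since $D_k$ contains every $D_j$, type $k$ is not eliminated. The belief $\mu_k$ satisfies D1 and deters every type. ∎

### A.2. Proof of Lemma 2 and the shape of indifference curves

We have $D(p\|q)=-\ln r+(1-p)\ln t$ and $D(q\|p)=\ln r-(1-q)\ln t$, where $1-q=(1-r)/(1-t)$ and $1-p=(1-q)t/r$. Hence
$$x=1+C_g\ln r-\frac{1-r}{r}A(t),\qquad y=1-C_b\ln r-(1-r)E(t), \tag{A.1}$$
with
$$A(t)=\frac{t(1+C_g\ln t)}{1-t},\qquad E(t)=\frac{1-C_b\ln t}{1-t}>C_b .$$
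Direct calculation gives
$$m=(1-t)^2A'=(1-t)\Big(C_g+\frac At\Big),\qquad n=(1-t)^2E'=(1-t)\Big(E-\frac{C_b}t\Big), \tag{A.2}$$
and therefore
$$\Delta=-\frac{(1-t)^2}{t}(AE+C_gC_b)=(1-t)(C_gn-Em)=-\frac{1-t}{t}(An+C_bm). \tag{A.3}$$

The function
$$t\Delta'(t)=C_bm-C_gn=C_b-C_g+C_gC_b(2\ln t+1/t-t)$$
is strictly decreasing. Thus $\Delta$ is strictly concave in $\ln t$, with $\Delta(0^+)=-\infty$ and $\Delta(1)=-1$.

If $t_G>t_B$, then $m\le0\le n$ on $[t_B,t_G]$, and they do not vanish together. By (A.3), $\Delta>0$ on this interval, which gives the two zeros. If $t_G\le t_B$, then $\Delta'(t_B)\ge0$, so the maximizer of $\Delta$ on $(0,1]$ is at least $t_B$. If it is interior, $C_gn=C_bm\ge0$ there, and $\Delta=(1-t)m(C_b-E)\le0$. Strict concavity gives the remaining sign claim.

Now fix any zero $t_0$ of $\Delta$. Since $AE=-C_gC_b$ there, (A.1) gives
$$\partial_ry=E(t_0)-\frac{C_b}r,\qquad \partial_rx=\frac{C_g}{rE(t_0)}\,\partial_ry. \tag{A.4}$$
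The first derivative strictly increases in $r$ and equals $n(t_0)/(1-t_0)$ at $r=t_0$. Both payoffs tend to 0 as $r\downarrow t_0$ and to 1 as $r\uparrow1$. So they increase strictly, possibly after a common initial decrease below zero. There is no initial decrease at $t_0=\hat t$, because $n(\hat t)>0$. ∎

**Lemma A.1.** *For $\mu,v\in[0,1)$, the set $\{f_\mu=v\}\subset\Pi^\circ$ is the graph of a smooth function of $p\in(v,1)$. Along this curve:*

*(a) $dx/dp$ has the sign of $-\Delta(t)$, and $dr/dp$ has the sign of $-[\mu m(t)+(1-\mu)rn(t)]$.*

*(b) As $p\uparrow1$, we have $r\to1$, $x\to1$ and $t\to0$. If $v>0$, then $t\to1$ as $p\downarrow v$.*

*(c) For each zero $t_0$ of $\Delta$, at most one point has $t=t_0$.*

*Proof.* The partial derivatives are
$$x_p=1+C_g\ln t,\quad x_q=\frac{C_g(p-q)}{q(1-q)},\quad y_p=-\frac{C_b(p-q)}{p(1-p)},\quad y_q=1-C_b\ln t .$$
Thus $f_\mu(p,\cdot)$ has a positive derivative. Its limit is negative as $q\downarrow0$ and equals $p$ as $q\uparrow p$. This gives the graph.

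Implicit differentiation yields $dx/dp=-(1-\mu)\Delta/\partial_qf_\mu$. Doing the same in the coordinates $(p,r)$ and using (3) completes (a).

For (b), $x\le1$ implies that $y$ is bounded below on the curve. Hence $D(q\|p)$ is bounded, which forces $q\to1$ as $p\to1$. Then $r\to1$ and $D(p\|q)\le-\ln r\to0$, so $x\to1$. It follows that $y\to(v-\mu)/(1-\mu)<1$, so $D(q\|p)$ has a positive limit. Since $D(q\|p)\le-(1-q)\ln t$, we get $t\to0$. At the other end, $\mu p+(1-\mu)q\ge v$ forces $q\to v$, so $t\to1$ if $v>0$.

Part (c) follows from the description of $x$ and $y$ after (A.4). ∎

### A.3. Proof of Lemma 3

The experiment $\pi^0$ is feasible and gives zero. For $\varepsilon>0$, consider the set $\{\pi\in\Pi_k:f_k\ge\varepsilon\}$. On it, $p\ge\varepsilon$, $q\le Q_kp$, and both divergences are bounded. These bounds keep $q$ away from 0 and $p$ away from 1. The set is therefore compact in $\Pi^\circ$, and a solution exists.

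Suppose that an informative solution $\pi$ has $r<Q_k$ and is off the pooling locus. If $\Delta(t(\pi))\ne0$, then $x$ is strictly monotone along type $k$'s indifference curve near $\pi$. Otherwise $t(\pi)$ is the smallest zero of $\Delta$. By Lemma A.1(b,c), all later points of the curve have smaller $t$, so $x$ increases beyond $\pi$.

In both cases, a nearby experiment has the same $f_k$ and a larger $x$, hence a smaller $f_{k-1}$. Raising its $q$ slightly preserves feasibility and increases $f_k$, a contradiction. ∎

### A.4. Proof of Lemma 4

*The twin.* Write $\pi^*=\pi^*(s)$, with payoffs $x^*,y^*\in(0,1)$. Fix $\mu\in[0,1)$. By Lemma A.1, the level curve of $f_\mu$ through $\pi^*$ consists of three consecutive arcs, with $t>\hat t$, $\check t<t<\hat t$ and $t<\check t$. The payoff $x$ rises to $x^*$ on the first, falls on the second, and rises to 1 on the third.

Thus exactly one other point $\pi'$ of the curve has $x=x^*$. It lies on the third arc, and $x>x^*$ holds exactly beyond it. Since $y(\pi')=y^*$, it is the unique other experiment with payoffs $(x^*,y^*)$ and does not depend on $\mu$. On the third arc $m,n<0$, so $r$ increases strictly to 1.

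*Part (b).* Given $\pi=(p,q)$, lower $q$ if necessary to reach a point $\tilde\pi$ on type $k$'s curve through $\pi^*$. Then $f_i(\tilde\pi)\le f_i(\pi^*)$, strictly if $\tilde\pi\ne\pi$. Hence $\tilde\pi\ne\pi^*$ and $x(\tilde\pi)\ge x^*$, so $\tilde\pi$ is at or beyond $\pi'$. This gives $r(\pi)\ge r(\tilde\pi)\ge T(s)$, with equality throughout only if $\pi=\pi'$.

The point of type $i$'s curve with first coordinate $p$ is also at or beyond $\pi'$, and its second coordinate is at least $q$. Since $t$ increases in $q$, we have $t(\pi)<\check t$. For the converse, move slightly beyond $\pi'$ along type $i$'s curve.

*The inequality $T(s)>s$.* Suppose that $T(s)\le s$. Then the level curve of $y=f_0$ has a point with coordinates $(r,t)=(s,t_2)$ at or beyond $\pi'$. There $y=y^*$ and $x\ge x^*$. By (A.1), $E(t_2)=E(\hat t)$ and $A(t_2)\le A(\hat t)$. By (A.3), $\Delta(t_2)\ge0$, contrary to $t_2<\check t$.

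*Monotonicity.* Let $(T,\tau)$ be the $(r,t)$ coordinates of $\pi'$. Since $\Delta(\tau)\ne0$, they are smooth in $s$ by the inverse function theorem and the uniqueness of the twin. In these coordinates,
$$y(T,\hat t)>y(s,\hat t)=y(T,\tau),$$
so $E(\tau)>E(\hat t)$. Since $\Delta(\tau)<0$ and $m(\tau)<0$, (A.3) gives
$$\lambda:=\frac{Tn(\tau)}{m(\tau)}>\frac{TE(\tau)}{C_g}>\frac{sE(\hat t)}{C_g}.$$
Hold $\lambda$ fixed and put $Z=y-\lambda x$. By (A.1)–(A.3), at $(T,\tau)$,
$$\partial_tZ=0,\qquad \partial_rZ=\frac{T(Em-C_gn)-(An+C_bm)}{Tm}=-\frac{(T-\tau)\Delta(\tau)}{(1-\tau)Tm(\tau)}<0 .$$
Differentiating $Z(T(s),\tau(s))=Z(s,\hat t)$ and using (A.4), we obtain
$$\partial_rZ(T,\tau)\,T'(s)=\partial_rx(s,\hat t)\Big(\frac{sE(\hat t)}{C_g}-\lambda\Big)<0 .$$
Hence $T'(s)>0$. ∎

### A.5. Proof of Proposition 5

Let $\pi^*$ be either $\pi^0$ or a point of the pooling locus, and define $v_k=\max\{f_k(\pi^*),\Phi_k(v_{k-1})\}$. A *selection for $\pi^*$* is a profile in which each $\pi_k$ is $\pi^*$ or a solution of (5) at $v_{k-1}$, and $f_k(\pi_k)=v_k$.

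**Lemma A.2.** *Every selection satisfies $f_k(\pi_j)\le v_k$ for all $j,k$. The D1 outcomes of the binary game are exactly the selections in which $\pi^*$, if informative and chosen, is persuasive at the average prior of the types choosing it.*

*Proof.* In a selection, $f_{k-1}(\pi_k)\le v_{k-1}$ by construction. Also $f_k(\pi_{k-1})\le v_k$, because $\pi_{k-1}$ is either $\pi^*$ or feasible in type $k$'s problem. The affine function $f_\mu(\pi_k)-f_\mu(\pi_{k-1})$ is thus nonpositive for $\mu\le\mu_{k-1}$ and nonnegative for $\mu\ge\mu_k$. Summing these differences proves the first claim.

*Sufficiency.* Any chosen informative experiment other than $\pi^*$ is persuasive at each chooser's prior, hence at their average. Under the stated condition, payoffs are therefore $v$, and no type gains by imitation. Suppose that $U_k(\pi,\beta)>v_k\ge0$ with $\beta\le\mu_k$. Then $\pi$ is persuasive at $\beta$, so $\pi\in\Pi_k$ and $U_j(\pi,\beta)=f_j(\pi)$ for all $j$. Since $v_k\ge\Phi_k(v_{k-1})$, we must have $k\ge2$ and $f_{k-1}(\pi)>v_{k-1}$. Lemma 1(b) applies.

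*Necessity.* Take a D1 equilibrium with payoffs $v$. Every chosen informative experiment is persuasive at its belief, as otherwise it would yield a negative payoff. So $v_k=f_k(\pi_k)\ge f_k(\pi_j)$ for all $j,k$.

We claim that $v_k\ge\Phi_k(v_{k-1})$. If not, take a solution and lower its $q$ slightly. This gives $\pi\in\Pi_k$ with $f_k(\pi)>v_k$ and $f_{k-1}(\pi)<v_{k-1}$. The function $f_\mu(\pi)-f_\mu(\pi_{k-1})$ is positive at $\mu_k$ and negative at $\mu_{k-1}$. Hence $f_j(\pi)<f_j(\pi_{k-1})\le v_j$ for all $j<k$, contradicting Lemma 1(a).

Consequently, any type with $\pi_k\in\Pi_k$ chooses a solution of (5). If an informative experiment is shared and $k$ is its highest chooser, the belief is below $\mu_k$, so $r<Q_k$. By Lemma 3, the experiment lies on the pooling locus. All types strictly rank the locus in the same way, so there is at most one such experiment. Call it $\pi^*$, or take $\pi^*=\pi^0$ if there is none. Every type chooses $\pi^*$ or an element of $\Pi_k$, so the outcome is a selection for $\pi^*$. ∎

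Riley profiles are the selections for $\pi^0$, so they are D1 outcomes. Since each $\Phi_k$ is nondecreasing, every selection has $v\ge\underline v$. If $C_g\le\hat K(C_b)$, the only possible $\pi^*$ is $\pi^0$. This proves Proposition 5. ∎

### A.6. Proof of Theorem 6

By Lemma A.2, it suffices to describe the selections for each $\pi^*=\pi^*(s)$. If $s\le s_0$, induction gives $v(s)=\underline v$. The first case of (6) gives
$$a_k=s>\hat t\ \text{ and }\ Q_{k+1}<s\quad\Longrightarrow\quad a_{k+1}<s. \tag{A.5}$$

*Part (i) and the payoff set.* Let $s>s_0$, and write $l=l(s)$ and $h=h(s)$. For $k<l$, induction gives $v_k(s)=\underline v_k$. For type $l$,
$$v_l(s)=f_l(\pi^*)>\underline v_l=\Phi_l(v_{l-1}(s)),$$
so she must choose $\pi^*$. Since $f_{l-1}(\pi^*)\le v_{l-1}(s)$, it follows that $\pi^*\notin\Pi_l$. Thus $Q_l<s<T(s)$, and $h\ge l$.

By (6) and induction, each type with $l<k\le h$ gets $f_k(\pi^*)$. She must choose $\pi^*$, except that she may choose the twin if $Q_k=T(s)$.

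If $h<N$, then by (6) type $h+1$ strictly prefers her solution to $\pi^*$, whereas type $h$ does not. All higher types therefore strictly prefer that solution too, so $v_k(s)>f_k(\pi^*)$ for every $k>h$. Lemma 4(b), with $i=h$, gives $t(\pi_k)<\check t$, and Lemma 3 then gives $r(\pi_k)=Q_k$. On this part of the ray, $x$ and $y$ strictly decrease in $p$. Hence the constraint $f_{k-1}\le v_{k-1}(s)$ binds and determines $\pi_k$.

A type $k<l$ can choose any solution of her problem. She can choose $\pi^*$ if and only if $a_k=s$. Since $Q_{k+1}\le Q_l<s$, (A.5) then forces $k=l-1$.

We have now listed all selections. Adding type $l-1$ to the pool lowers its average prior, and so does removing type $h$. Hence some selection is a D1 outcome if and only if $s\in S$. Finally, $v(s)\ne\underline v$, and $v_l(s')>v_l(s)$ for $s'>s$. No other parameter therefore yields the payoffs $v(s)$.

*Part (ii).* Suppose that type $k$ chooses a point $\pi^*(s)$ of the locus in a D1 outcome with payoffs $\underline v$. Then $s=a_k$, and incentive compatibility gives $s\le a_i$ for all $i$. Thus $s=s_0>\hat t$. If this choice does not solve (5), then $Q_k<s_0$, and (A.5) shows that $k$ is the highest type with $Q_k<s_0$.

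Conversely, suppose that $s_0>\hat t$, and let $j$ be the lowest type with $a_j=s_0$. The experiment $\pi^*(s_0)$ gives her $\underline v_j$ and gives type $j-1$ strictly less than $\underline v_{j-1}$. If it belonged to $\Pi_j$, she could feasibly improve on it by raising $p$ along its ray, since $m(\hat t),n(\hat t)>0$. Hence $Q_j<s_0$. By (A.5), $j$ is the highest such type. Moving her to $\pi^*(s_0)$ in a Riley profile gives a selection, and Lemma A.2 applies.

*Part (iii).* The monotonicity claims follow from Lemmas 2 and 4 and the monotonicity of $\Phi_k$. The sets $\{l(s),\dots,h(s)\}$ are therefore nested. For $s\in S$ they have at least two members, because $Q_{l(s)}<s$. So at most $N-1$ different sets occur. Each occurs on an interval of parameters, which (8) intersects with a half-line.

Suppose that $s^n\in S$ increases to $\bar s=\sup S\le Q_N<1$. For large $n$, $l(s^n)=l(\bar s)$ and $h(s^n)\le h(\bar s)$. Hence $s^n\le Q(\bar\mu(l(\bar s),h(\bar s)))$, and $\bar s\in S$. ∎

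### A.7. Proof of Corollary 7

(i) If $Q_N\le s_0$, then $S$ is empty. Otherwise, since $T(Q_N)>Q_N$, there is $s\in(s_0,Q_N)$ with $h(s)=N$. This $s$ belongs to $S$ when $\rho_N$ is close to 1.

(ii) Here $s_0>\hat t$. A separating D1 outcome is a Riley profile, by the proof of Lemma A.2. Apply (6) successively, starting from the type $j$ in the proof of Theorem 6(ii). Every type with $s_0\le Q_k<T(s_0)$ has $\pi^*(s_0)$ as her only solution, which proves necessity.

For sufficiency, recall that $\pi^*(s_0)$ is the only point of the locus that a Riley profile can use. It is infeasible for types with $Q_k<s_0$. Types with $Q_k>T(s_0)$ get strictly more, as in the proof of Theorem 6(i). Let a type with $Q_k=T(s_0)$ choose the twin. Then at most one type is on the locus, and by Lemma 3 the others are on distinct rays.

(iii) Take $Q_1\le t_B$. By (3), $\underline v_1=0$, so $s_0=\hat t$ and $l\equiv1$. Choose $Q_2\in(\hat t,1)$ and $Q_{k+1}\in(T(Q_k),1)$ for $k\ge2$. For each $k\ge2$, choose $s_k\in(\max\{\hat t,Q_{k-1}\},Q_k)$ so close to $Q_k$ that $h(s_k)=h(Q_k)=k$. Let the weights $\rho_k$ grow fast enough that $Q(\bar\mu(1,k))\ge s_k$. Then $s_k\in S$ and $Q_k\notin S$, so $S$ has $N-1$ components. ∎

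### A.8. Proof of Theorem 8

We write $(\xi,\eta)$ for a pair of payoffs in states $G$ and $B$. By (2),
$$W_k(\xi,\eta;v)=\mu_k\xi+(1-\mu_k)\eta\quad\Longleftrightarrow\quad\mu_{k-1}\xi+(1-\mu_{k-1})\eta\le v. \tag{A.6}$$

**Lemma A.3.** *Let each type $j$ receive a pair $(\xi_j,\eta_j)$ worth $v_j$ to her, and suppose that no type prefers another's pair. Suppose that an experiment of finite cost yields $(\xi,\eta)$ at belief $\mu_k$, with $W_k(\xi,\eta;v_{k-1})>v_k$. Then adding one outcome produces an experiment $\tilde\pi$ with*
$$U_k(\tilde\pi,\mu_k)>v_k,\qquad U_j(\tilde\pi,\mu_k)<v_j\quad\text{for all }j<k.$$
*The new outcome has likelihood ratio above 1. The other likelihood ratios are multiplied by a common factor that is below 1 and can be taken arbitrarily close to 1.*

*Proof.* Choose $z>0$ so that $(\xi,\eta-z)$ gives type $k$ a payoff strictly between $v_k$ and $W_k(\xi,\eta;v_{k-1})$. By (2) and (9), it gives type $k-1$ less than $v_{k-1}$. This pair is thus better than $(\xi_{k-1},\eta_{k-1})$ for type $k$ and worse for type $k-1$. It therefore gives every $j<k$ less than $v_j$.

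Add an outcome with probability $\varepsilon$ in $B$ and $\delta=\varepsilon\exp(-z/(C_b\varepsilon))$ in $G$, and run the original experiment otherwise. The divergences become
$$D(\delta\|\varepsilon)+(1-\delta)D(P_G\|P_B),\qquad D(\varepsilon\|\delta)+(1-\varepsilon)D(P_B\|P_G).$$
As $\varepsilon\to0$, we have $D(\delta\|\varepsilon)\le-\ln(1-\varepsilon)\to0$ and $D(\varepsilon\|\delta)\to z/C_b$. The old likelihood ratios are multiplied by $(1-\varepsilon)/(1-\delta)<1$. The corresponding posteriors converge from above, so the rewards converge by right-continuity. The payoff pair tends to $(\xi,\eta-z)$, and the strict inequalities hold for small $\varepsilon$. ∎

*An upper bound.* Suppose that an experiment of finite cost, at belief $\beta$, yields $(\xi,\eta)$ and has approval probabilities $(p,q)$. Merge the approving outcomes, and merge the rejecting outcomes. This gives
$$q\le Q(\beta)p,\qquad \xi\le x(p,q),\qquad \eta\le y(p,q). \tag{A.7}$$
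The last two inequalities are strict unless the experiment is Blackwell equivalent to $(p,q)$. If also $q\le Q_kp$ and the pair gives type $k-1$ at most $v$, then
$$\mu_k\xi+(1-\mu_k)\eta=W_k(\xi,\eta;v)\le W_k(X_k(p),Y_k(p);v)\le\Psi_k(v). \tag{A.8}$$
The first inequality is strict if $q<Q_kp$, or if the last two inequalities of (A.7) are strict.

*Part (ii).* Equilibrium payoff pairs are bounded, because each coordinate is at most 1 and expected payoffs are nonnegative. From any subsequence, extract a further one on which all payoff pairs and approval probabilities converge, and the partition of types by chosen experiment is constant. Type $k$'s interim belief $\beta_k$ is then constant as well. Denote the limits by $(\xi_k,\eta_k)$ and $(\bar p_k,\bar q_k)$, and the limit payoffs by $v_k$.

In the limit, no type prefers another's pair. The inequalities (A.7) also persist. This is immediate if $\bar p_k=0$. If $\bar p_k>0$, bounded divergences keep the approval probabilities in a compact subset of $\Pi^\circ$, where $x$ and $y$ are continuous.

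Suppose that $v_k<\Psi_k(v_{k-1})$. The maximizing $e_k(p)$ has $p>0$, since $v_k\ge0$. Lemma A.3 turns it into a three-outcome test with strictly positive probabilities, with one likelihood ratio below $Q_k$ and two above 1. Payoffs at belief $\mu_k$ are continuous near this test. By richness, for large $n$ some member of $\mathcal M_n$ violates Lemma 1(a). Thus $v_k\ge\Psi_k(v_{k-1})$.

Comparing with (A.8), every type with $\bar q_k\le Q_k\bar p_k$ satisfies
$$v_k=\Psi_k(v_{k-1}),\qquad \bar q_k=Q_k\bar p_k,\qquad \bar p_k\text{ attains }\Psi_k(v_{k-1}). \tag{A.9}$$
This applies to each type who chooses alone. It also applies to the highest type $k$ of any pool. For her, $Q_k\bar p_k=\bar q_k\le Q(\beta_k)\bar p_k$ and $\beta_k<\mu_k$, so $\bar p_k=\bar q_k=0$. The other members of the pool have the same approval probabilities. Hence (A.9) holds for every type, and induction gives $v_k=w_k$ and $\bar p_k=p_k$. The limit does not depend on the subsequence, which proves (ii).

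*Part (i).* The constant sequence of menus is rich. So every D1 equilibrium has payoffs $w$ and approval probabilities $e_k(p_k)$. Equality in (A.8) shows that $\pi_k$ is Blackwell equivalent to $e_k(p_k)$. Informative experiments on different rays are distinct, so none is shared. Incentive compatibility requires
$$f_{k-1}(e_k(p_k))\le w_{k-1}\qquad\text{for all }k\ge2. \tag{A.10}$$

Conversely, assume (A.10). By (A.6), $e_k(p_k)$ is feasible in (5) at $v=w_{k-1}$ and gives type $k$ exactly $w_k$. By (A.8), $\Phi_k\le\Psi_k$. Hence $w=\underline v$, and $(e_k(p_k))_k$ is a Riley profile, in which no type gains by imitation. The bound (A.8) verifies the remaining hypothesis of Lemma 1(b) for every finite experiment. So the profile is a D1 outcome.

It remains to compare (A.10) with (11). If (A.10) fails at $k$, the objective in (10) equals the second term of (9) near $p_k$. Then $p_k$ maximizes the concave function $X_k$ locally, so $p_k=p_k^G$ and (11) fails. If (11) fails at $k$, the objective at $p_k^G$ equals the global maximum of that second term. Again $p_k=p_k^G$, and (A.10) fails. ∎

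### A.9. Proof of Proposition 9

The two terms of the objective in (10) are strictly concave, with maximizers $p_k^{si}$ and $p_k^G$. So $p_k$ lies between these points. If $t_G\ge t_B$, then $m>0$ implies $n>0$. By (3), $f_k(e_k(p))$ increases wherever $X_k$ does, and $p_k^G\le p_k^{si}$. If $t_G\le t_B$, then $m<0$ implies $n<0$, and $p_k^G\ge p_k^{si}$.

If $k=1$ or $f_{k-1}(e_k(p_k^{si}))\le w_{k-1}$, then (A.6) gives $p_k=p_k^{si}$. Otherwise $p_k^{si}>0$, so $\mu_km+(1-\mu_k)Q_kn=0$ there. When $t_G\ne t_B$, this implies $X_k'(p_k^{si})=m\ne0$. The objective equals its second term near $p_k^{si}$, so it is not maximized at that point. ∎

### A.10. Proof of Proposition 10

Let $f_k(\pi)$ be type $k$'s payoff from a test whose favorable outcome is approved, and let $f_k(\pi^0)=0$. Successively choose $\pi_k$ to maximize $f_k$ over $\pi^0$ and the available tests whose favorable outcome has likelihood ratio at most $Q_k$, subject to $f_j(\pi)\le f_j(\pi_j)$ for all $j<k$. The feasible set contains $\pi^0$ and is finite or compact, so a maximizer exists.

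No type prefers a higher type's experiment. Any experiment feasible for type $k-1$ gives her at most $f_{k-1}(\pi_{k-1})$, and so is feasible for type $k$. Hence no type prefers a lower type's experiment either.

The favorable outcome of each chosen test is approved at every chooser's prior, and thus at their average. Finally, any $(\pi,k,\beta)$ of the kind excluded in Lemma 1(b) would be a feasible improvement in type $k$'s problem. The profile is therefore a D1 outcome. ∎

### A.11. Proof of Proposition 11

Lemma 1(a) and Lemma A.3 hold for the reward $u$, with the same proofs. Let $\tilde\Psi_k(v)$ be the supremum of $W_k(\xi,\eta;v)$ over the pairs generated by experiments of finite cost at belief $\mu_k$. In a D1 equilibrium with pairs $(\xi_k,\eta_k)$, these lemmas and (A.6) give
$$\tilde\Psi_k(v_{k-1})\le v_k=W_k(\xi_k,\eta_k;v_{k-1}). \tag{A.11}$$
So no experiment, evaluated at belief $\mu_k$, is strictly better than $(\xi_k,\eta_k)$ in both states.

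Suppose that an informative experiment is shared, with highest type $k$ and belief $\beta<\mu_k$. Modify it so that, with probability $\varepsilon$ in both states, it reports an outcome with the lowest likelihood ratio, and otherwise runs as before. For small $\varepsilon$, every outcome's new posterior from $\mu_k$ exceeds its old posterior from $\beta$. Probability has moved toward an outcome with the highest old reward, so expected rewards weakly rise in both states. By convexity, each cost is at most $1-\varepsilon$ times its old positive value. This contradicts (A.11).

If $u$ is strictly increasing on $[\mu_1,\mu_N]$, then $\pi^0$ cannot be shared either, since it pays more at the highest chooser's prior. If $u$ is constant there, the payoffs of $\pi^0$ do not depend on the belief. In both cases each $(\xi_k,\eta_k)$ is generated at belief $\mu_k$. Thus (A.11) holds with equality, and the recursion $v_k=\tilde\Psi_k(v_{k-1})$ determines $v$. ∎
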